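# Sharp Continuous Dependence on the Noise for Stochastic Control Problems on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much the value function of a Stratonovich control problem on a compact Riemannian manifold can change when the diffusion vector fields are changed by $\delta$ in the uniform norm. The fields may be degenerate and are bounded in $C^2$, while the drift and the costs are bounded in $C^1$. Up to constant factors, the worst case is $\delta^{1/2}$ if the control enters the diffusion, and $\delta^{3/4}$ if it enters only the drift. It is $\delta^{7/8}$ if the control is an added velocity with quadratic cost, ranging over a sufficiently large ball, and $\delta\sqrt{\log(1/\delta)}$ if there is no control. The lower bounds come from explicit smooth examples. They show that the Itô–Stratonovich correction cannot be deleted from the continuous dependence estimate of Gao and Lü. The last three upper bounds improve on the rate $\delta^{1/2}$ that this estimate gives.

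## 1. Introduction and main results

We first fix the geometric notation. Let $(M,g)$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge1$, with distance $\rho$ and Levi-Civita connection $D$. By Nash's theorem we regard $M$ as a submanifold of $\mathbb R^d$. Then $\rho$ is comparable to the Euclidean distance. Let $P(x)$ be the orthogonal projection onto $T_xM$.

A function $\varphi$ on $M$ is extended to $\mathbb R^d$ as $\chi\cdot(\varphi\circ\pi)$. Here $\pi$ is the nearest point projection, and $0\le\chi\le1$ is a fixed smooth cutoff in a tubular neighborhood, equal to $1$ near $M$. Vector fields and $P$ are extended componentwise. All $C^r$ norms refer to these extensions and to the space variable. On $M$, the Euclidean gradient $\nabla\varphi$ equals the Riemannian one. Vector fields act as derivations, so $\sigma\varphi=\sigma\cdot\nabla\varphi$ and $\sigma^2\varphi=\sigma(\sigma\varphi)$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable when $q<\infty$, and $\|\cdot\|_\infty$ for the supremum over all variables.

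Let $T>0$, let $W$ be an $m$-dimensional Brownian motion with its completed natural filtration $(\mathcal F_t)$, and let $U$ be a compact subset of a Euclidean space. For a progressively measurable $U$-valued control $u$, consider
$$dX_s=b(s,X_s,u_s)\,ds+\sum_{i=1}^m\sigma_i(s,X_s,u_s)\circ dW^i_s,\qquad X_t=x\in M. \tag{1.1}$$
As in [9], the control is frozen in the Stratonovich correction. Thus (1.1) is the Itô equation in $\mathbb R^d$ with drift $b+\frac12\sum_i(\sigma_i\cdot\nabla)\sigma_i$. The cost and the value function are
$$J(t,x;u)=\mathbb E\Big[\int_t^Tf(s,X_s,u_s)\,ds+h(X_T)\Big],\qquad V(t,x)=\inf_uJ(t,x;u).$$
Fix an integer $k\ge2$ and a number $K>0$.

**Assumption 1.1.** The data are smooth, and $b$ and the $\sigma_i$ are tangent to $M$. Uniformly in $(t,u)$, the norms $\|\sigma_i\|_{C^k}$, $\|b\|_{C^1}$, $\|f\|_{C^1}$ and $\|h\|_{C^1}$ are at most $K$.

No ellipticity is assumed. The case $k=2$ corresponds to the regularity used by Gao and Lü [9], who extended earlier work of Zhu [15]. They prove that $X$ stays on $M$ [9, Proposition 2.1], and that $V$ is the unique viscosity solution of
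$$\partial_tV+\inf_{u\in U}\Big\{\tfrac12\sum_i\sigma_i^2V+bV+f\Big\}=0,\qquad V(T,\cdot)=h \tag{1.2}$$
[9, Theorem 1.3]. For two problems that differ only in their diffusion fields, [9, Theorem 1.4] gives
$$\|V-\tilde V\|_\infty\le C\sum_i\big(\|\sigma_i-\tilde\sigma_i\|_\infty+\|D_{\sigma_i}\sigma_i-D_{\tilde\sigma_i}\tilde\sigma_i\|_\infty\big). \tag{1.3}$$
For Itô equations in Euclidean space, the corresponding estimate contains no derivatives of the perturbation [10]. This suggests the following question.

**Problem (CD).** Can the second term in (1.3) be dropped? If not, what is the best bound in terms of $\delta=\max_i\|\sigma_i-\tilde\sigma_i\|_\infty$ alone?

By interpolation, (1.3) gives $C\delta^{1-1/k}$. The rough path estimates for uncontrolled equations do no better, since they involve more than one derivative of $\sigma_i-\tilde\sigma_i$ [7, Chapter 10]. Galeati and Ling [8] prove stability estimates with a negative Sobolev norm of the difference of the drifts, and also treat Stratonovich equations, but their noise is uncontrolled and uniformly elliptic. For degenerate systems, we know of no earlier general bound better than $\delta^{1-1/k}$, and of no lower bound that excludes a linear one.

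The answer depends on how the control acts. We consider the following classes of problems.

- **Class $\mathcal A$:** all problems satisfying Assumption 1.1.
- **Class $\mathcal B$:** those in which the $\sigma_i$ do not depend on $u$.
- **Class $\mathcal C_\alpha$**, for $1\le\alpha\le\min\{2,k-1\}$: the control set is the closed ball of radius $R$ in $\mathbb R^d$, the drift is $b(t,x)+P(x)u$, and the running cost is $f(t,x)+\frac12|u|^2$. Here $\sigma_i,b,f,h$ are independent of $u$ and satisfy Assumption 1.1, and $\|b\|_{C^\alpha},\|f\|_{C^\alpha}\le K$. We require $R\ge R_0$, where $R_0=R_0(M,T,m,K)\ge2$ is given by Lemma 2.3.
- **Class $\mathcal D$:** the problems in $\mathcal A$ for which $U$ is one point.

For each class, let $\mathfrak M(\delta)$ be the supremum of $\|V-\tilde V\|_\infty$ over pairs of problems in the class that have the same $U,b,f,h$ and satisfy $\max_i\|\sigma_i-\tilde\sigma_i\|_\infty\le\delta$. Define the rate $\varpi(\delta)$ as follows.

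| Class | $\varpi(\delta)$ | For $k=2$ |
|---|---|---|
| $\mathcal A$ | $\delta^{1-1/k}$ | $\delta^{1/2}$ |
| $\mathcal B$ | $\delta^{1-1/(2k)}$ | $\delta^{3/4}$ |
| $\mathcal C_\alpha$, $\alpha<2$ | $\delta^{1-(2-\alpha)/(4k)}$ | $\delta^{7/8}$ (here $\alpha=1$) |
| $\mathcal C_2$ | $\delta\sqrt{\log(1/\delta)}$ | (requires $k\ge3$) |
| $\mathcal D$ | $\delta\sqrt{\log(1/\delta)}$ | $\delta\sqrt{\log(1/\delta)}$ |

Throughout, $c$ and $C$ denote positive constants that depend only on the embedded manifold and on $T,m,k,K,\alpha$.

**Theorem 1.1.** *Suppose that $K$ is at least a constant depending only on $M,T,k,\alpha$. Then, in each of the classes above,*
$$\mathfrak M(\delta)\ge c\,\varpi(\delta),\qquad 0<\delta\le\tfrac12 .$$
*The examples use a single diffusion field.*

Hence in none of these classes can the second term of (1.3) be dropped with a uniform constant. The examples are optimal.

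**Theorem 1.2.** *In each of the classes above, $\mathfrak M(\delta)\le C\varpi(\delta)$ for $0<\delta\le\frac12$.*

The proof also gives sharp estimates for the trajectories.

**Corollary 1.1.** *Consider a pair of problems in class $\mathcal B$ or $\mathcal D$ as in the definition of $\mathfrak M(\delta)$, with $0<\delta\le\frac12$. If $X$ and $\tilde X$ have the same initial condition and the same control process, then*
$$\sup_t\|\rho(X_t,\tilde X_t)\|_2\le C\varpi(\delta).$$
*For $K$ as in Theorem 1.1, $\varpi$ cannot be replaced by any function that is $o(\varpi)$ as $\delta\to0$.*

The rates have a common heuristic explanation. A ripple of height $\delta$ and wavelength $w$, added to a noise of strength $a$, creates an Itô drift of size $a\delta/w$ and of alternating sign. This drift matters only if the state favors one phase of the ripple, and the noise erases the phase at rate $\lambda=a^2/w^2$. The effect is therefore $\delta\sqrt\lambda$, where $\lambda$ is the largest rate that the system can resist. In the classes $\mathcal A,\mathcal B,\mathcal C_1,\mathcal D$, this rate turns out to be $w^{-2}$, $w^{-1}$, $w^{-1/2}$ and $\log(1/w)$, respectively. The $C^k$ bound permits $w=\delta^{1/k}$.

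The upper bounds are proved in three steps.

1. We reduce the problem to estimating the time integral of $\sigma_i(\tilde\sigma_i-\sigma_i)$ along one trajectory.
2. We bound this integral, scale by scale, by the Fisher information of a smoothed law in the direction $\sigma_i$. An entropy inequality controls this information by the rate at which the drift can compress.
3. For quadratic costs, we limit the compression by a fractional semiconcavity estimate.

Several ingredients have precedents. The embedding method is that of [9, 15]. Estimating a Stratonovich integral without differentiating its integrand is in the spirit of Lyons and Zheng [12]. Entropy was combined with semiconcavity by Chaintron and Daudin [3] and by Cirant and Goffi [4], and for degenerate equations by Qi [14], to obtain vanishing viscosity rates. Our smoothing calculation is a form of the commutator method of DiPerna and Lions [5], with a double commutator as in [13].

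**Remark 1.1.** These are worst case results. Except in class $\mathcal A$, both problems in our examples depend on $\delta$, and their noise tends to zero. We do not determine the rate for quadratic costs when $k=2$ and $\alpha>1$.

Section 2 contains the auxiliary estimates. The examples are constructed, and the main results proved, in Section 3.

## 2. Some preliminary results

### 2.1. Reduction to an integral along one trajectory

**Lemma 2.1.** *Consider a pair of problems as in the definition of $\mathfrak M(\delta)$, and put $\eta_i=\tilde\sigma_i-\sigma_i$. Let $X$ and $\tilde X$ start from $(t_0,x)$ and use the same control $u$. In class $\mathcal C_\alpha$, assume that $|u|\le R_0$. Then*
$$\sup_t\|\tilde X_t-X_t\|_2\le C\delta+C\sum_i\sup_{t_1}\Big\|\int_{t_0}^{t_1}(\sigma_i\eta_i)(t,X_t,u_t)\,dt\Big\|_2,$$
*and $|\tilde J(t_0,x;u)-J(t_0,x;u)|\le C\sup_t\|\tilde X_t-X_t\|_2$.*

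*Proof.* We have
$$(\tilde\sigma_i\cdot\nabla)\tilde\sigma_i-(\sigma_i\cdot\nabla)\sigma_i=\sigma_i\eta_i+\eta_i\tilde\sigma_i=\sigma_i\eta_i+O(\delta).$$
The Itô coefficients of the second system are Lipschitz. Hence $\tilde X-X$ is the sum of $\frac12\sum_i\int\sigma_i\eta_i\,dt$ and of Lebesgue and Itô integrals whose integrands are bounded by $C(\delta+|\tilde X-X|)$. Gronwall's inequality gives the first claim. The second holds because the costs are Lipschitz in $x$. ∎

### 2.2. An entropy estimate

For $\gamma\in[0,1]$, $\ell\ge0$, $t<T$ and $0<\epsilon\le1$, put
$$\mu(t,\ell)=\ell^{1+\gamma}+\frac{\ell^2}{T-t+\ell},\qquad\Lambda(\epsilon)=\epsilon^{\gamma-1}+\log\frac1\epsilon\ \ge1 .$$
As functions of $\ell$, $\mu$ is increasing and $\mu/\ell^2$ is decreasing. Together with a direct integration, this gives
$$\mu(t,\ell)\le\Big(1+\frac{\ell^2}{\epsilon^2}\Big)\mu(t,\epsilon),\qquad\frac1{\epsilon^{2}}\int_0^T\mu(t,\epsilon)\,dt\le C\Lambda(\epsilon). \tag{2.1}$$

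In this subsection, $X$ is an adapted $M$-valued process on $[t_0,T]$ with
$$dX_t=\beta_t\,dt+\sum_i\sigma_i(t,X_t)\circ dW^i_t,$$
where $\beta$ is bounded and progressively measurable and the $\sigma_i$ satisfy Assumption 1.1. We suppose that
$$\langle\beta_t(\omega)-\beta_t(\omega'),\,X_t(\omega)-X_t(\omega')\rangle\ge-L\,\mu\big(t,|X_t(\omega)-X_t(\omega')|\big) \tag{H$_\gamma$}$$
for all $t<T$ and all $\omega,\omega'$ outside a null set. Constants may now also depend on $L$. Condition (H$_\gamma$) is unaffected by an equivalent change of measure.

Let $\mathbb Q$ be a probability on $\mathcal F_T$ whose density with respect to $\mathbb P$ is bounded above and away from zero. Its relative entropy is $H=\mathbb E_{\mathbb Q}\log(d\mathbb Q/d\mathbb P)$. On a product space, let $N$ be a standard Gaussian vector in $\mathbb R^d$, independent of $\mathcal F_T$. Let $G_\epsilon$ be the density of $\epsilon N$, and let $p_t$ be the density of $Z_t=X_t+\epsilon N$ under $\mathbb Q$. Define
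$$\phi_t=\log p_t,\qquad F_i(t)=\int_{\mathbb R^d}(\sigma_i\phi_t)^2p_t\,dz,\qquad F=\sum_iF_i .$$

**Lemma 2.2.** *With constants independent of $\epsilon$ and $\mathbb Q$,*
$$\int_{t_0}^TF(t)\,dt\le C\big(\Lambda(\epsilon)+H\big), \tag{2.2}$$
*and, for every $\psi\in C^1_b(\mathbb R^d)$,*
$$\big|\mathbb E_{\mathbb Q}\,[\sigma_i(G_\epsilon*\psi)](t,X_t)\big|\le C\|\psi\|_\infty\big(1+\sqrt{F(t)}\big). \tag{2.3}$$

*Proof.* All expectations in this proof are taken under $\mathbb Q$.

**Step 1. The derivative of the entropy.** By martingale representation and Girsanov's theorem, there is a progressively measurable $\theta$ such that $W-\int\theta\,dt$ is a $\mathbb Q$-Brownian motion and $\mathbb E\int_0^T|\theta_t|^2dt=2H$; see [6]. Under $\mathbb Q$, the drift $\beta$ is replaced by $\beta+\sum_i\theta^i\sigma_i$.

We have $p_t(z)=\mathbb E\,G_\epsilon(z-X_t)$, and $X$ is bounded. Hence, for fixed $\epsilon$, the function $\phi_t$ and its first two derivatives grow at most quadratically, uniformly in $t$. By Itô's formula, $p_t(z)$ is absolutely continuous in $t$, and $|\partial_tp_t(z)|$ is bounded by $1+\mathbb E|\theta_t|$ times a Gaussian function of $z$. These bounds justify the differentiation and the integrations by parts below. Differentiating $p_t$ in $z$ gives the classical identity
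$$\epsilon\nabla\phi_t(Z_t)=-\mathbb E[N\mid Z_t]. \tag{2.4}$$
In particular, $\|\epsilon\nabla\phi_t(Z_t)\|_2\le\sqrt d$.

Fix $t$ and omit it from the notation. On $\mathbb R^d_x\times\mathbb R^d_\nu$, put $\Phi(x,\nu)=\phi(x+\epsilon\nu)$ and $A_i=\sigma_i(x)\cdot\nabla_x$. Under an expectation, functions of $(x,\nu)$ are evaluated at $(X,N)$. The entropy $\mathcal E(t)=\int p_t\log p_t\,dz$ is absolutely continuous, and for almost every $t$,
$$\mathcal E'=\int\phi\,\partial_tp\,dz=\mathbb E[\beta\cdot\nabla\phi(Z)]+\sum_i\mathbb E[\theta^iA_i\Phi]+\frac12\sum_i\mathbb E[A_i^2\Phi]. \tag{2.5}$$

**Step 2. The drift.** Let $(X',\beta')$ be a conditionally independent copy of $(X,\beta)$ given $Z$. Using (2.4), $\mathbb E[\beta\cdot N]=0$ and $\epsilon N=Z-X$, we obtain
$$\begin{aligned}\mathbb E[\beta\cdot\nabla\phi(Z)]&=\frac1\epsilon\,\mathbb E\big[\beta\cdot(N-\mathbb E[N|Z])\big]=-\frac1{\epsilon^2}\,\mathbb E\big[\beta\cdot(X-\mathbb E[X|Z])\big]\\&=-\frac1{2\epsilon^2}\,\mathbb E\langle\beta-\beta',X-X'\rangle .\end{aligned}$$
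Moreover,
$$\mathbb E|X-X'|^2=2\,\mathbb E\big|X-\mathbb E[X|Z]\big|^2\le2\,\mathbb E|X-Z|^2=2d\epsilon^2 .$$
Thus (H$_\gamma$) and (2.1) yield
$$\mathbb E[\beta\cdot\nabla\phi(Z)]\le C\epsilon^{-2}\mu(t,\epsilon). \tag{2.6}$$

**Step 3. The noise.** Fix $i$, write $\sigma=\sigma_i$ and $A=A_i$, and define
$$B=v(x,\nu)\cdot\nabla_\nu,\qquad v(x,\nu)=\frac{\sigma(x+\epsilon\nu)-\sigma(x)}\epsilon .$$
The $C^2$ bound on $\sigma$ gives $|v|+|\nabla_xv|\le C|\nu|$ and $|\nabla_\nu v|\le C$. The field $B$ is chosen so that
$$(A+B)\big[\psi(x+\epsilon\nu)\big]=(\sigma\psi)(x+\epsilon\nu) \tag{2.7}$$
for every $\psi$. Gaussian integration by parts in $\nu$ gives
$$\mathbb E[B\Psi]=\mathbb E[\zeta\Psi],\qquad\text{where }\ \zeta=v\cdot\nu-\operatorname{div}_\nu v,\quad|\zeta|\le C(1+|\nu|^2). \tag{2.8}$$
We use the operator identity
$$A^2=(A+B)^2-2B(A+B)+B^2-[A,B],\qquad[A,B]=(Av)\cdot\nabla_\nu .$$
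By (2.4), (2.7) and (2.8), its four terms satisfy
$$\begin{aligned}
\mathbb E[(A+B)^2\Phi]&=\int(\sigma^2\phi)\,p=-F_i-\int(\operatorname{div}\sigma)(\sigma\phi)\,p\le-F_i+C\sqrt{F_i},\\
|\mathbb E[B(A+B)\Phi]|&=|\mathbb E[\zeta\,(\sigma\phi)(Z)]|\le C\sqrt{F_i},\\
|\mathbb E[B^2\Phi]|&=|\mathbb E[\zeta\,v\cdot\epsilon\nabla\phi(Z)]|\le C,\\
|\mathbb E[[A,B]\Phi]|&=|\mathbb E[(Av)\cdot\epsilon\nabla\phi(Z)]|\le C .
\end{aligned}$$
Also $A\Phi=(\sigma\phi)(Z)-B\Phi$, and (2.4) gives $\|B\Phi\|_2\le C\|N\|_4^2$. Hence
$$|\mathbb E[\theta^iA\Phi]|\le\|\theta^i\|_2\,(\sqrt{F_i}+C).$$

**Step 4. Conclusion.** Insert these bounds and (2.6) into (2.5). Young's inequality gives
$$\mathcal E'\le-\tfrac14F+C\big(1+\mathbb E|\theta_t|^2+\epsilon^{-2}\mu(t,\epsilon)\big).$$
Since $p_t\le\epsilon^{-d}$, we have $\mathcal E(t_0)\le d\log(1/\epsilon)$. By Jensen's inequality, $\mathcal E(T)\ge\int p_T\log G_1\ge-C$. Integrating in time and using (2.1) proves (2.2).

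Finally, $[\sigma(G_\epsilon*\psi)](x)$ is the Gaussian average of $A[\psi(x+\epsilon\nu)]$. By (2.7) and (2.8),
$$\mathbb E\,[\sigma(G_\epsilon*\psi)](X)=\mathbb E[(\sigma\psi)(Z)]-\mathbb E[\zeta\psi(Z)]=-\mathbb E\Big[\psi(Z)\big((\sigma\phi+\operatorname{div}\sigma)(Z)+\zeta\big)\Big].$$
This proves (2.3). ∎

We now return to the original measure $\mathbb P$.

**Proposition 2.1.** *Assume (H$_\gamma$) and $0<\delta\le\frac12$. Let $\eta$ be smooth and compactly supported on $[0,T]\times\mathbb R^d$, with $\|\eta\|_\infty\le\delta$ and $\sup_t\|\eta(t,\cdot)\|_{C^k}\le2K$. Then, for every $i$ and every $t_1\in[t_0,T]$,*
$$\Big\|\int_{t_0}^{t_1}(\sigma_i\eta)(t,X_t)\,dt\Big\|_2\le C\delta\sqrt{\Lambda(\delta^{1/k})}.$$

*Proof.* **Step 1. One scale.** Let $\psi(t,z)$ be continuous and $C^1_b$ in $z$, with $|\psi|\le1$. Put
$$I=\int_{t_0}^{t_1}[\sigma_i(G_\epsilon*\psi)](t,X_t)\,dt .$$
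This random variable is bounded, so Lemma 2.2 applies to $d\mathbb Q=e^I\,d\mathbb P/\mathbb Ee^I$. With the Cauchy–Schwarz inequality in time, it gives
$$\log\mathbb Ee^I=\mathbb E_{\mathbb Q}I-H\le C\big(\sqrt{\Lambda(\epsilon)}+\sqrt H\big)-H\le C_1\sqrt{\Lambda(\epsilon)} .$$
The same holds for $-I$. Hence $\mathbb P\big(|I|>C_1\sqrt{\Lambda(\epsilon)}+r\big)\le2e^{-r}$ for all $r>0$, and
$$\|I\|_2\le C\sqrt{\Lambda(\epsilon)}. \tag{2.9}$$

**Step 2. Summation over scales.** Put $\epsilon_j=2^{-j}\delta^{1/k}$. Choose a real even function $\vartheta\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the origin. Using the Fourier transform in space, define
$$\hat\psi_0(\xi)=e^{|\epsilon_0\xi|^2/2}\,\vartheta(\epsilon_0\xi)\,\hat\eta(\xi),\qquad\hat\psi_j(\xi)=e^{|\epsilon_j\xi|^2/2}\big(\vartheta(\epsilon_j\xi)-\vartheta(2\epsilon_j\xi)\big)\hat\eta(\xi)\quad(j\ge1).$$
Then $\eta=\sum_{j\ge0}G_{\epsilon_j}*\psi_j$, with convergence in $C^1$ uniformly in $t$.

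The function $\psi_0$ is the convolution of $\eta$ with a rescaled Schwartz kernel, so $\|\psi_0\|_\infty\le C\delta$. For $j\ge1$, the kernel is a rescaling of one Schwartz function whose moments all vanish. Taylor's formula therefore gives $\|\psi_j\|_\infty\le C\epsilon_j^k=C2^{-jk}\delta$. Since $\Lambda(\epsilon_j)\le C2^j\Lambda(\epsilon_0)$, we may apply (2.9) to each term and sum. ∎

### 2.3. Properties of the value function for quadratic costs

Let $E_1,\dots,E_d$ be the columns of $P$. Every tangent vector $v$ equals $\sum_jv_jE_j$, where the $v_j$ are its Euclidean components, and $|\nabla\varphi|^2=\sum_j(E_j\varphi)^2$ on $M$.

In this subsection we take data of class $\mathcal C_\alpha$ and append the fields $\kappa E_1,\dots,\kappa E_d$ to the list of the $\sigma_i$, where $0<\kappa\le1$. They are driven by additional independent Brownian motions. The constants below depend neither on $\kappa$ nor on $R$.

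**Lemma 2.3.** *There is $R_0=R_0(M,T,m,K)\ge2$ such that the equation*
$$\partial_tV+\tfrac12\sum_i\sigma_i^2V+bV-\tfrac12|\nabla V|^2+f=0,\qquad V(T,\cdot)=h \tag{2.10}$$
*has a smooth solution with $|\nabla V|\le R_0$. For every bounded $\mathbb R^d$-valued control, $V(t,x)\le J(t,x;u)$, with equality for the feedback $u=-\nabla V$. In particular, $V$ is the value function whenever $R\ge R_0$.*

*Proof.* We use Bernstein's method. Put $q=\frac12|\nabla V|^2$, and first replace the term $-q$ in (2.10) by $-\Theta(q)$, where $\Theta$ is smooth and constant for large arguments. The resulting equation is uniformly parabolic, with smooth coefficients and a smooth nonlinearity that is bounded together with its derivatives. By classical theory [11, Chapter V], it has a smooth solution.

Let $V_j=E_jV$. We have
$$[E_j,\sigma_i^2]=2\sigma_i[E_j,\sigma_i]+[[E_j,\sigma_i],\sigma_i].$$
The bracket $[E_j,\sigma_i]$ is a combination of the $E_l$ with coefficients bounded in $C^1$, and the double bracket is a bounded tangent field. Thus
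$$|[E_j,\sigma_i^2]V|\le C\Big(|\nabla V|+\sum_l|\sigma_iV_l|\Big).$$
Apply $E_j$ to the equation, multiply by $V_j$, and sum over $j$. This gives
$$\begin{aligned}&\partial_tq+\tfrac12\sum_i\sigma_i^2q+bq-\Theta'(q)\langle\nabla V,\nabla q\rangle\\&\qquad\ge\tfrac12\sum_{i,j}|\sigma_iV_j|^2-C|\nabla V|\Big(1+|\nabla V|+\sum_{i,j}|\sigma_iV_j|\Big)\ge-C(1+q).\end{aligned}$$
By the maximum principle, $1+q\le e^{CT}(1+K^2)$. Hence $|\nabla V|\le R_0$, with $R_0\ge2$ independent of $\Theta$. Choosing $\Theta(q)=q$ on $[0,R_0^2]$ gives a solution of (2.10).

The remaining claims follow from Itô's formula, because $\langle\nabla V,Pu\rangle+\frac12|u|^2\ge-\frac12|\nabla V|^2$, with equality at $u=-\nabla V$. ∎

**Lemma 2.4.** *Let $\gamma=\alpha/2$. For $t<T$ and $x,x'\in M$,*
$$\langle\nabla V(t,x)-\nabla V(t,x'),\,x-x'\rangle\le C\mu(t,|x-x'|).$$

*Proof.* We compare three trajectories, as is usual in proofs of semiconcavity [2]. We first show that, for $x^\pm=\exp_x(\pm\ell\mathbf v)$ with $\mathbf v$ a unit vector,
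$$V(t,x^+)+V(t,x^-)-2V(t,x)\le C\mu(t,\ell). \tag{2.11}$$
Choose $c_0\in(0,1]$ such that
$$\langle z'-z,P(z')(z'-z)\rangle\ge\tfrac12|z'-z|^2\qquad\text{for } z,z'\in M,\ |z-z'|\le c_0 .$$
For $\ell\ge c_0$, (2.11) follows from the gradient bound. So let $\ell<c_0$.

**Step 1. Steering the trajectories together.** Let $X$ be the optimal trajectory from $(t,x)$, with control $u_s=-\nabla V(s,X_s)$. Put
$$r(s)=\ell^{\gamma-1}+\frac1{T-s+\ell},\qquad\mathfrak m(s)=e^{-\int_t^sr}=e^{-\ell^{\gamma-1}(s-t)}\,\frac{T-s+\ell}{T-t+\ell}.$$
Direct integration gives
$$\int_t^Tr\mathfrak m\le1,\qquad\int_t^T\mathfrak m\le\ell^{1-\gamma},\qquad\ell^2\int_t^Tr^2\mathfrak m^2+\ell\,\mathfrak m(T)\le3\mu(t,\ell). \tag{2.12}$$
Let $X^\pm$ start from $x^\pm$ with controls $u\pm v$, where
$$v_s=-2r(s)\Delta_s1_{\{s<\tau\}},\qquad\Delta=X^+-X,\qquad\tau=\inf\{s\ge t:|\Delta_s|\ge c_0\}.$$
The control $v$ is bounded. It is a feedback for $X^+$ and a given process for $X^-$.

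For $j=4$ and $j=8$, Itô's formula shows that the drift of $|\Delta|^j$ is at most $(C-j\,r1_{\{s<\tau\}})|\Delta|^j$. The case $j=8$, stopped at $\tau$, gives $\mathbb P(\tau\le T)\le C\ell^8$. The case $j=4$ shows that $e^{-C(s-t)}\mathfrak m(s)^{-4}|\Delta_s|^4$, stopped at $\tau$, is a supermartingale. Hence $\|\Delta_s1_{\{s<\tau\}}\|_4\le C\ell\,\mathfrak m(s)$. Since $M$ is bounded, we obtain
$$\|\Delta_s\|_4\le C(\ell\,\mathfrak m(s)+\ell^2),\qquad\|v_s\|_4\le C\ell\,r(s)\mathfrak m(s). \tag{2.13}$$
By (2.12) and $\alpha=2\gamma$, it follows that
$$\int_t^T\|v_s\|_4\,ds\le C\ell,\qquad\int_t^T\|\Delta_s\|_4^\alpha\,ds\le C(\ell^{\alpha+1-\gamma}+\ell^2)\le C\ell^{1+\gamma}. \tag{2.14}$$
The first bound and Gronwall's inequality also give $\|X_s^\pm-X_s\|_4\le C\ell$.

**Step 2. The second difference.** Put $S=X^++X^--2X$, so that $|S_t|\le C\ell^2$ and $X^-=X-\Delta+S$. For $1\le a\le2$ and $\varphi\in C^a(\mathbb R^d)$,
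$$|\varphi(X^+)+\varphi(X^-)-2\varphi(X)|\le C\|\varphi\|_{C^a}\big(|\Delta|^a+|S|\big). \tag{2.15}$$
The field $b+\frac12\sum_i(\sigma_i\cdot\nabla)\sigma_i+P(\cdot)u_s$ is bounded in $C^\alpha$, because $\alpha\le k-1$. Therefore the Itô drift of $S$ is bounded by
$$C\big(|\Delta|^\alpha+|S|+|X^+-X^-|\,|v|\big),$$
and its diffusion coefficients are bounded by $C(|\Delta|^2+|S|)$. By (2.13), (2.14) and Gronwall's inequality, $\sup_s\|S_s\|_2\le C\ell^{1+\gamma}$.

Now $\frac12|u+v|^2+\frac12|u-v|^2-|u|^2=|v|^2$. Apply Lemma 2.3, and use (2.15) for $f$ with $a=\alpha$ and for $h$ with $a=1$. The left side of (2.11) is then at most
$$\mathbb E\int_t^T\big(|v_s|^2+C|\Delta_s|^\alpha+C|S_s|\big)\,ds+C\,\mathbb E\big(|\Delta_T|+|S_T|\big).$$
By (2.12)–(2.14), this is at most $C\mu(t,\ell)$, which proves (2.11).

**Step 3. The gradient.** Let $\mathsf c$ be a unit speed minimizing geodesic from $x$ to $x'$, of length $\ell$. Put
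$$Q(l)=\frac{V(t,\mathsf c(l))-V(t,x)}l .$$
By (2.11), $Q(2l)-Q(l)\le C\big(l^\gamma+l/(T-t)\big)$. Sum this over $l=2^{-j}\ell$, $j\ge1$, using $\gamma\ge\frac12$. Since also $|Q|\le R_0$, we get
$$Q(\ell)-Q(0+)\le C\Big(\ell^\gamma+\min\Big\{1,\frac\ell{T-t}\Big\}\Big)\le\frac{C\mu(t,\ell)}\ell .$$
Moreover, $\ell\,\mathsf c'(0)=x'-x+O(\ell^2)$, and $\ell$ is comparable to $|x-x'|$. Thus
$$V(t,x')-V(t,x)-\langle\nabla V(t,x),x'-x\rangle\le C\mu(t,|x-x'|).$$
Interchange $x$ and $x'$, and add the two inequalities. ∎

### 2.4. A comparison lemma for the examples

**Lemma 2.5.** *Let two problems differ only in one diffusion field, $\sigma$ versus $\tilde\sigma$. Suppose that a smooth function $V$ solves (1.2) for the first problem, and that a smooth feedback $u^*(t,x)$ attains the infimum. Then $V$ is the value function of the first problem. If $\tilde X$ is the trajectory of the second system from $(0,x_0)$ under this feedback, then*
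$$V(0,x_0)-\tilde V(0,x_0)\ge\frac12\,\mathbb E\int_0^T\big[(\sigma^2-\tilde\sigma^2)V\big]\big(t,\tilde X_t,u^*(t,\tilde X_t)\big)\,dt .$$

*Proof.* Itô's formula gives $V\le J$ for every control, with equality for $u^*$. Applied to $V(t,\tilde X_t)$, it shows that the right side above equals $V(0,x_0)$ minus the cost of the control $u^*(t,\tilde X_t)$ in the second problem. This cost is at least $\tilde V(0,x_0)$. ∎

## 3. Proofs of the main results

**Proof of Theorem 1.1.** Since $\mathfrak M$ is nondecreasing, it suffices to treat small $\delta$. Terms written $o(1)$ tend to zero uniformly as $\delta\to0$. All diffusion fields but one are taken to be zero.

**Step 1. A coordinate on $M$.** Fix a point $\bar x\in M$ and $r_0>0$ such that $6r_0$ is less than the injectivity radius. Choose a smooth function $\Upsilon$ with $0\le\Upsilon'\le1$ that is constant on $[0,r_0]$ and on $[5r_0,\infty)$, and equals $r-3r_0$ on $[2r_0,4r_0]$. Put
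$$y=\Upsilon(\rho(\bar x,\cdot)),\qquad Y=\nabla y .$$
Then $y$ is smooth, $Yy=|Y|^2\le1$, and $|Y|=1$ on $\{|y|<r_0\}$. Choose $x_0$ with $y(x_0)=0$. For the process $\tilde X$ of Lemma 2.5, write $y_t=y(\tilde X_t)$ and $\tau=\inf\{t:|y_t|\ge r_0\}$.

**Step 2. Class $\mathcal A$.** Put $\epsilon=\delta^{1/k}$, let $U$ be the closed unit disc, and take
$$b=0,\qquad h=y,\qquad f=-\tfrac12Y^2y,$$
$$\sigma=Y,\qquad\tilde\sigma=\Big(1+\delta u_1\sin\frac y\epsilon+\delta u_2\cos\frac y\epsilon\Big)Y .$$
The fields are bounded in $C^k$ and differ by at most $\delta$. The function $V=y$ solves (1.2), and every $u$ attains the infimum.

Choose $u^*=(-\cos(y/\epsilon),\sin(y/\epsilon))$. At this value of the control, the factor multiplying $Y$ in $\tilde\sigma$ equals $1$, and its derivative in $y$, with $u$ frozen, equals $-\delta/\epsilon$. Hence
$$(\sigma^2-\tilde\sigma^2)V=\frac\delta\epsilon|Y|^4 .$$
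Before time $\tau$, the process $y_t$ is a Brownian motion with drift $-\delta/(2\epsilon)\in[-1,0]$, so $\mathbb E(\tau\wedge T)\ge c$. Lemma 2.5 gives $\mathfrak M(\delta)\ge c\delta/\epsilon=c\delta^{1-1/k}$.

**Step 3. A common form for the other examples.** We shall choose a number $\lambda\to\infty$ and a wavelength $w=w(t)\ge\delta^{1/k}$ such that $a=\sqrt\lambda\,w=o(1)$. Then also $\delta/a=o(1)$. Put
$$\sigma=aY,\qquad\tilde\sigma=\tilde aY,\qquad\tilde a=a-\delta\sin(y/w).$$
These fields are bounded in $C^k$ and differ by at most $\delta$. We have
$$(\sigma^2-\tilde\sigma^2)V=(a^2-\tilde a^2)\,Y^2V+\frac{\tilde a\delta}w\cos(y/w)\,|Y|^2\,YV .$$
In each example, $V$ will satisfy
$$YV=|Y|^2+o(1),\qquad w\,Y^2V=o(1). \tag{3.1}$$
Since $a^2-\tilde a^2=O(a\delta)$, Lemma 2.5 then gives
$$\mathfrak M(\delta)\ge\frac{\delta\sqrt\lambda}2\Big(\mathbb E\int_0^T|Y(\tilde X_t)|^4\cos\xi_t\,dt+o(1)\Big),\qquad\xi_t=\frac{y_t}{w(t)} . \tag{3.2}$$
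It remains to construct the data and to bound this expectation from below.

**Step 4. Classes $\mathcal B$ and $\mathcal C_\alpha$ with $\alpha<2$.** Put $\gamma=0$ for $\mathcal B$ and $\gamma=\alpha/2$ for $\mathcal C_\alpha$. Take
$$w=\epsilon=\delta^{1/k},\qquad\lambda=\epsilon^{\gamma-1},\qquad a^2=\epsilon^{1+\gamma},\qquad q=\epsilon^\gamma\sin(y/\epsilon).$$

For class $\mathcal B$, let
$$U=[-1,1],\qquad b=uY,\qquad h=y,\qquad f=-u|Y|^2-\tfrac12\sigma^2y .$$
Then $V=y$ solves (1.2), and every $u$ attains the infimum. We choose $u^*=-q$.

For class $\mathcal C_\alpha$, let
$$V=h=y-\epsilon^{1+\gamma}\cos(y/\epsilon),\qquad b=Y,$$
so that $\nabla V=(1+q)Y$. Define $f$ so that (2.10) holds with the single field $\sigma$, that is,
$$f=\tfrac12(q^2-1)|Y|^2-\tfrac12\epsilon^{2\gamma}\cos(y/\epsilon)\,|Y|^4-\tfrac12a^2(1+q)\,Y(|Y|^2).$$
Each oscillating term has amplitude $O(\epsilon^{2\gamma})=O(\epsilon^\alpha)$ and frequency $O(1/\epsilon)$. Thus $f$ is bounded in $C^\alpha$, and $h$ is bounded in $C^1$. The optimal feedback $u^*=-\nabla V$ satisfies $|u^*|\le2\le R$.

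In both cases (3.1) holds, and the Stratonovich drift under $u^*$ is $-qY$. Before time $\tau$,
$$dy_t=-\Big(\epsilon^\gamma\sin\xi_t+\frac{\tilde a\delta}{2\epsilon}\cos\xi_t\Big)dt+\tilde a\,dW_t .$$
So the generator of $\xi$ has the form
$$\lambda\Big(\mathcal G+O(\delta/a)\,\partial_\xi+O(\delta/a)\,\partial_\xi^2\Big),\qquad\mathcal G=\tfrac12\partial_\xi^2-\sin\xi\,\partial_\xi . \tag{3.3}$$

The function $\mathsf s(\xi)=\int_0^\xi e^{-2\cos r}\,dr$ satisfies $\mathcal G\mathsf s=0$ and $|\mathsf s(\xi)|\ge e^{-2}|\xi|$, and its first two derivatives are bounded. By (3.3), before time $\tau$ the process $\epsilon\,\mathsf s(\xi_t)$ has drift $O(a\delta/\epsilon)=o(1)$ and diffusion coefficient $O(a)=o(1)$. It starts at zero, and its absolute value at time $\tau$ is at least $e^{-2}r_0$. Therefore $\mathbb P(\tau\le T)\to0$.

We now use the corrector argument of periodic homogenization [1]. On the circle, $\mathcal G$ has invariant density proportional to $e^{2\cos\xi}$, and the mean $c_*$ of $\cos\xi$ under this density is positive. The equation $\mathcal G\psi=\cos\xi-c_*$ therefore has a smooth periodic solution. Itô's formula for $\psi(\xi_t)$ and (3.3) give
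$$\mathbb E\int_0^{\tau\wedge T}(\cos\xi_t-c_*)\,dt=O(1/\lambda)+O(\delta/a)=o(1).$$
Hence the expectation in (3.2) tends to $c_*T$, and
$$\mathfrak M(\delta)\ge c\,\delta\sqrt\lambda=c\,\delta^{1-(1-\gamma)/(2k)} .$$
This is the claimed bound in both classes.

**Step 5. Classes $\mathcal D$ and $\mathcal C_2$.** Here the wavelength grows with the spread of the state. Put
$$\epsilon=\delta^{1/(2k)},\qquad\lambda=\frac1{2T}\log\frac1\epsilon,\qquad w(t)=\epsilon e^{\lambda t}\in[\epsilon,\sqrt\epsilon].$$
With this choice, $\sigma$ and $\tilde\sigma$ are even bounded in $C^k$ jointly in $(t,x)$.

For class $\mathcal D$, take $b=0$, $h=y$ and $f=-\frac12\sigma^2y$. For class $\mathcal C_2$, take $b=Y$, $h=y$, $f=-\frac12\sigma^2y-\frac12|Y|^2$ and $u^*=-Y$. In both cases $V=y$, so (3.1) holds, and $\tilde X$ has no Stratonovich drift.

Before time $\tau$, the process $y_t$ has drift $O(\delta\sqrt\lambda)=o(1)$ and diffusion coefficient $o(1)$. Hence $\mathbb P(\tau\le T)\to0$. On the same time interval,
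$$d\xi_t=\lambda\big(-\xi_t+o(1)\big)\,dt+\sqrt\lambda\,\big(1+o(1)\big)\,dW_t,\qquad\xi_0=0 .$$
It follows that
$$0\le\frac1\lambda\,\mathbb E\,\xi_{\tau\wedge T}^2=\mathbb E\int_0^{\tau\wedge T}\Big(1-2\xi_t^2+o(1)(1+\xi_t^2)\Big)dt,$$
and so $\mathbb E\int_0^{\tau\wedge T}\xi_t^2\,dt\le T/2+o(1)$. Since $\cos\xi\ge1-\xi^2/2$, the expectation in (3.2) is at least $3T/4+o(1)$. Thus
$$\mathfrak M(\delta)\ge c\,\delta\sqrt\lambda\ge c\,\delta\sqrt{\log(1/\delta)} .$$
This completes the proof. ∎

**Proof of Theorem 1.2.** Put $\eta_i=\tilde\sigma_i-\sigma_i$. The quantity in Proposition 2.1 satisfies
$$\delta\sqrt{\Lambda(\delta^{1/k})}\le\begin{cases}C_\gamma\,\delta^{1-(1-\gamma)/(2k)},&0\le\gamma<1,\\ C\,\delta\sqrt{\log(1/\delta)},&\gamma=1.\end{cases} \tag{3.4}$$

**Step 1. Class $\mathcal A$.** By interpolation, $\|\nabla\eta_i\|_\infty\le C\delta^{1-1/k}$. The claim follows from Lemma 2.1, or from (1.3).

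**Step 2. Classes $\mathcal B$ and $\mathcal D$.** Fix a control and put $\beta_t=b(t,X_t,u_t)$. In class $\mathcal B$ we have $|\beta|\le K$, so (H$_0$) holds with $L=2K$. In class $\mathcal D$, $\beta_t$ is a Lipschitz function of $X_t$, so (H$_1$) holds with $L\le C$. Apply Proposition 2.1 to the components of the $\eta_i$. Lemma 2.1 and (3.4) give
$$\sup_t\|\tilde X_t-X_t\|_2+|\tilde J(t_0,x;u)-J(t_0,x;u)|\le C\varpi(\delta). \tag{3.5}$$
The constant does not depend on the control, so the same bound holds for $|V-\tilde V|$.

**Step 3. Class $\mathcal C_\alpha$.** Append the fields $\kappa E_j$ to both systems, as in Section 2.3, and denote the new value functions by $V^\kappa$ and $\tilde V^\kappa$. Let $X$ be the optimal trajectory of the first system from $(t_0,x)$, with control $u_t=-\nabla V^\kappa(t,X_t)$. By Lemma 2.4, its drift
$$\beta_t=b(t,X_t)-\nabla V^\kappa(t,X_t)$$
satisfies (H$_{\alpha/2}$) with $L\le C$. Use the same control process in the second system. Lemma 2.1, Proposition 2.1 and (3.4) give
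$$\tilde V^\kappa(t_0,x)\le V^\kappa(t_0,x)+C\varpi(\delta).$$
Interchanging the two systems, we obtain $\|V^\kappa-\tilde V^\kappa\|_\infty\le C\varpi(\delta)$, with $C$ independent of $\kappa$.

Finally, let $\kappa\to0$. By Gronwall's inequality, the costs converge uniformly over controls with values in $U$. The limiting value functions are $V$ and $\tilde V$, because unused Brownian motions change neither (1.2) nor its unique viscosity solution. This completes the proof. ∎

**Proof of Corollary 1.1.** The estimate is contained in (3.5), since $\rho$ is comparable to the Euclidean distance. A uniform bound of order $o(\varpi)$ for the trajectories would give $\mathfrak M=o(\varpi)$ by the second part of Lemma 2.1. This would contradict Theorem 1.1. ∎
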